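\documentclass[10pt,conference]{IEEEtran}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\Z{{\mathbb Z}}
\def\cB{{\mathcal B}}
\def\cF{{\mathcal F}}
\def\cG{{\mathcal G}}
\def\cH{{\mathcal H}}
\def\cX{{\mathcal X}}
\def\cY{{\mathcal Y}}
\def\one{{\mathbf 1}}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\lcm}{lcm}
\newcommand{\pf}[1]{\par\smallskip\noindent\emph{#1\/}: }
\newcommand{\done}{\hfill$\blacksquare$\par\smallskip}

\begin{document}
\title{On the Irreducibility and the Periods of a Periodic-Finite-Type Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Take the length-$\ell$ words that do not occur in an irreducible $q$-ary shift of finite type, and forbid them only at every $T$-th position. We give a necessary and sufficient condition for the resulting periodic-finite-type shift (PFT) to be irreducible. For fixed $T\geq2$ and large $\ell$, we show that the least number of such words for which the PFT can be reducible is $(T/2+O(\log T))q^\ell/\ell$; the earlier lower bound was $q$. We also prove that $d,p,s$ are the descriptive, graphical and sequential periods of some irreducible PFT if and only if $d\mid p\mid\lcm(d,s)$.
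\end{abstract}

\section{Introduction}
Many constraints used in data storage are described by a finite list of words that may never be written, that is, by a shift of finite type (SFT) \cite{LM}. In other constraints, the listed words are excluded only at periodically spaced positions. These give the periodic-finite-type shifts (PFT's) of Moision and Siegel \cite{MS}, whose theory was developed further in \cite{BCMS}.

Manada and Kashyap \cite{MK08} compared an irreducible SFT $\cY$ with the PFT $\cX$ in which the set $\cF'$ of length-$\ell$ words absent from $\cY$ is forbidden with period $T$. They proved that $\cX$ is irreducible if $\cY$ has a periodic sequence with a period congruent to $1$ modulo $T$. They deduced that $\cX$ is irreducible for all $T$ if $|\cF'|$ is less than the alphabet size $q$. They also introduced the descriptive, graphical and sequential periods of a PFT, and conjectured that the first divides the second. The conjecture was proved for irreducible PFT's in \cite{MK09}, where the evidence was taken to indicate that the three periods obey no further relation.

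Section~\ref{background} fixes our notation. In Section~\ref{irr}, we replace the irreducibility theorem of \cite{MK08} by a necessary and sufficient condition. From it we derive that the hypothesis $|\cF'|<q$ can be relaxed to
$$|\cF'|<q^\ell\max\Big\{\frac{2}{\ell+1},\ \frac{T-1}{2\ell+3T}\Big\}.$$
We then construct, for fixed $T\geq2$ and large $\ell$, reducible examples with at most $(T/2+O(\log T))q^\ell/\ell$ forbidden words. In Section~\ref{periods}, we show that the three periods of an irreducible PFT do obey a further relation, and that the two relations together characterize the triples that occur.

\section{Background on SFT's and PFT's}\label{background}
Our terminology follows \cite{LM} and \cite{MK08}. The alphabet $\Sigma$ has $q\geq2$ symbols, among them $0$ and $1$. For $x\in\Sigma^\Z$, put $x_{[i,j)}=x_i\ldots x_{j-1}$ and $(\sigma x)_i=x_{i+1}$. The set of words occurring in a shift $\cX$ is $\cB(\cX)$, and those of length $\ell$ form $\cB_\ell(\cX)$. A shift is \emph{irreducible} if any two of its words occur, in a prescribed order, in one of its sequences. A graph is irreducible if it is strongly connected, and $\per(\cG)$ is the gcd of the lengths of the cycles (closed paths) in $\cG$. A \emph{presentation} of a shift is a labeled graph whose bi-infinite paths generate exactly its sequences. We write $\one(\cdot)$ for an indicator, and $\|\delta\|$ for the least absolute value of a representative of $\delta\in\Z_T$.

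Let $\cF'\subseteq\Sigma^\ell$ and $A=\Sigma^\ell\setminus\cF'$. Call $r\in\Z_T$ a \emph{valid offset} of $x$ if $x_{[t,t+\ell)}\in A$ for all $t\equiv r\pmod T$. The sequences having a valid offset form the PFT $\cX(\cF',T)$. Every PFT with period $T$ can be put in this form \cite{MK08}. The case $T=1$ is the SFT $\cY_{\cF'}$.

The \emph{MS presentation} $\cG_\cX$ of $\cX=\cX(\cF',T)$ is obtained as follows \cite{MS}. Take the states $(u,j)\in\Sigma^\ell\times\Z_T$, omitting those with $u\in\cF'$ and $j=0$. Join $(u_1\ldots u_\ell,j)$ to $(u_2\ldots u_\ell c,j+1)$ by an edge labeled $c$. Then discard the states that lie on no bi-infinite path.

We call $\cF'$ \emph{connected} if $\cY=\cY_{\cF'}$ is non-empty and irreducible and $\cB_\ell(\cY)=A$. This is the setting of the irreducibility theorem in \cite{MK08}. Let $\Gamma_A$ be the graph in which each $u\in A$ is an edge from the length-$(\ell-1)$ prefix of $u$ to its length-$(\ell-1)$ suffix, and which has no other states. Then $\cF'$ is connected iff $\Gamma_A$ is non-empty and irreducible.

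\section{Influence of the Period on Irreducibility}\label{irr}
Let $\cF'$ be connected, $\cY=\cY_{\cF'}$ and $\cX=\cX(\cF',T)$. Put
$$g=\gcd(\per(\Gamma_A),T),\qquad n=\max\{\ell-T,0\}.$$
Fix a map $\theta:A\to\Z_g$ that increases by $1$ from each edge of a path in $\Gamma_A$ to the next. The \emph{overlap graph} $\Omega$ is the undirected graph on $\Z_g$ that joins $\theta(u)$ to $\theta(v)$ whenever $u,v\in A$ have the same length-$n$ prefix. For a component $C$ of $\Omega$, put $A_C=\theta^{-1}(C)$.

\begin{theorem}\label{criterion}
Let $\cF'$ be connected.

(a) $\cG_\cX$ is a disjoint union of irreducible graphs, one for each component of $\Omega$. In particular, $\cG_\cX$ is irreducible iff $\Omega$ is connected.

(b) $\cX$ is irreducible iff $\Omega$ has a component $C_0$ with the following property. For every component $C$ there is an $r$, $0\leq r<T$, such that $w_{[r,r+\ell)}\in A_{C_0}$ for all words $w=w_{[0,\ell+T)}$ whose length-$\ell$ prefix and suffix are in $A_C$.
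\end{theorem}

\pf{Proof}
(a) Each $u\in A$ occurs in $\cY$, so $(u,0)$ is a state of $\cG_\cX$. Write $u\to v$ if there is a path of length $T$ from $(u,0)$ to $(v,0)$. This holds iff the length-$n$ suffix of $u$ is a prefix of $v$. Let $\Rightarrow$ be the transitive closure of $\to$.

The distances at which $v$ can follow $u$ in $\cY$ include all large integers in one residue class modulo $\per(\Gamma_A)$. If $\theta(u)=\theta(v)$, this class consists of multiples of $g$, and so contains large multiples of $T$. Hence $\theta(u)=\theta(v)$ implies $u\Rightarrow v$.

Given $u\in A$, take a sequence in $\cY$ with $u$ at position $0$, and let $u^\pm\in A$ be its subwords at positions $\pm T$. Then $\theta(u^\pm)=\theta(u)$ and $u^-\to u\to u^+$. If $u\to v$, then $u^+$ and $v$ share their length-$n$ prefix, so $\Omega$ joins $\theta(u)$ to $\theta(v)$. Conversely, if $u$ and $v$ share their length-$n$ prefix, then $u\Rightarrow u^-\to v$. Therefore $u\Rightarrow v$ iff $u$ and $v$ lie in the same $A_C$. Every edge of $\cG_\cX$ lies on a path realizing some $u\to v$, and hence on a cycle. This proves (a).

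(b) Let $Z_C$ be the set of $x$ with $x_{[iT,iT+\ell)}\in A_C$ for all $i$. By (a), $\cX$ is the union of the irreducible shifts $\cX_C=\bigcup_{r=0}^{T-1}\sigma^{-r}Z_C$. An irreducible shift is not a finite union of proper subshifts. So $\cX$ is irreducible iff some $\cX_{C_0}$ contains every $Z_C$.

By (a) again, $Z_C$ has a dense $\sigma^T$-orbit. The sets $\sigma^{-r}Z_{C_0}$ are closed and $\sigma^T$-invariant, so $Z_C\subseteq\cX_{C_0}$ iff $\sigma^rZ_C\subseteq Z_{C_0}$ for a single $r$. This is the stated property, because the words $w$ in (b) are exactly the words $x_{[0,\ell+T)}$ with $x\in Z_C$.
\done

The theorem of \cite{MK08} is the case $g=1$, in which $\Omega$ is a single vertex. For an example outside that case, let $\cY$ be the orbit of $(0001)^\infty$, with $\ell=4$ and $T=2$. Here $g=2$, but the words $0001$ and $0010$ make $\Omega$ connected.

We next show that $\Omega$ cannot be disconnected unless very many words are forbidden.

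\begin{theorem}\label{lower}
If $\cF'\subseteq\Sigma^\ell$ is connected and
$$|\cF'|<q^\ell\max\Big\{\frac{2}{\ell+1},\ \frac{T-1}{2\ell+3T}\Big\},$$
then $\cX(\cF',T)$ and its MS presentation are irreducible.
\end{theorem}

Since $2q^\ell/(\ell+1)\geq q$, this contains the corollary in \cite{MK08} for every $\ell$. The proof averages over periodic sequences, a device familiar from decycling sets \cite{My} and sampling schemes \cite{KG}. It also needs a lemma in the spirit of the theorem of Fine and Wilf \cite{FW}.

For a binary sequence $P$ with period $T$, define $\Delta_\delta(i)=P_{i+\delta}-P_i$ on $\Z_T$. If $\Delta_\delta\neq0$, let $\omega(\delta)$ be the size of a shortest cyclic interval containing its support. As $\Delta_\delta$ sums to zero, we have $\omega(-\delta)=\omega(\delta)\geq2$.

\begin{lemma}\label{width}
Let $P$ have least period $T$, and let $\omega_0=\omega(\delta_0)$ be the minimum of $\omega$ on $\Z_T\setminus\{0\}$. If $\delta\neq0$ and $\omega(\delta)+\omega_0\leq T/2$, then $\delta=k\delta_0$ for an integer $k$ with
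$$\omega(\delta)\geq\omega_0+(|k|-1)\|\delta_0\|.$$
\end{lemma}

\pf{Proof}
We have
$$\Delta_\delta(i+\delta_0)-\Delta_\delta(i)=\Delta_{\delta_0}(i+\delta)-\Delta_{\delta_0}(i).$$
The four terms are supported on four cyclic intervals of total size at most $T$, which together contain at most $T-4$ adjacent pairs. So we can represent $\Z_T$ by $T$ consecutive integers without splitting any of these intervals. For a function $f$ on $\Z_T$, let $\hat f=\sum_if(i)z^{-i}$, summed over those integers. With $F=\hat\Delta_\delta$ and $F_0=\hat\Delta_{\delta_0}$, the identity becomes
$$(z^{d_0}-1)F=(z^d-1)F_0\quad\text{in }\Z[z,z^{-1}],$$
for some integers $d\equiv\delta$ and $d_0\equiv\delta_0\pmod T$.

Let $h=\gcd(d,d_0)>0$, and write $z^d-1=(z^h-1)Q$ and $z^{d_0}-1=(z^h-1)Q_0$. Then $Q_0F=QF_0$. Euclid's algorithm gives $E,E_0\in\Z[z,z^{-1}]$ with $EQ+E_0Q_0=1$. For $U=EF+E_0F_0$, we obtain $F=QU$, $F_0=Q_0U$, and
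$$U\equiv(z^h-1)\hat P\equiv\hat\Delta_h\pmod{z^T-1}.$$
As $F_0\not\equiv0$, we have $\Delta_h\neq0$. Since $F_0=Q_0U$, the exponents of $U$ span an interval of size $\omega_0-(|d_0|-h)$, and this number is at least $\omega(h)\geq\omega_0$. Hence $h=|d_0|$, and $d=kd_0$ for an integer $k$. Finally, $F=QU$ gives $\omega(\delta)=\omega_0+(|k|-1)|d_0|$.
\done

\pf{Proof of Theorem~\ref{lower}}
Suppose that $\cG_\cX$ is reducible. By Theorem~\ref{criterion}, $\Omega$ has a component $C\neq\Z_g$; in particular, $T\geq2$ and $n=\ell-T\geq1$. Let $\chi:\Sigma^n\to\{0,1\}$ be the indicator of the prefixes of words in $A_C$. Let $P_i=\one(i\bmod g\in C)$, and let $e$ be the least period of $P$. Then $e\geq2$ and $e\mid T$.

For $x\in\Sigma^\Z$, put $s_t=\chi(x_{[t,t+n)})$. Call $t$ \emph{good} if $s_t\ldots s_{t+T}$ is a subword of $P$, and \emph{bad} otherwise. This depends only on $x_{[t,t+\ell)}$. By the definition of $\Omega$, the prefix of $u\in A$ has $\chi$-value $\one(\theta(u)\in C)$. Since every word of $A$ occurs in $\cY$, it follows that $t$ is good whenever $x_{[t,t+\ell)}\in A$.

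Let $\beta$ be the probability that $0$ is bad when the symbols of $x$ are independent and uniform. Then $|\cF'|\geq\beta q^\ell$. Moreover, for $L\geq\ell$, a uniformly random sequence of period $L$ has on average $\beta L$ bad positions per period.

For good $t$, there is a unique $\phi(t)\in\Z_e$ with $s_i=P_{i+\phi(t)}$ for $t\leq i\leq t+T$. Let $t<t'$ be successive good positions with $\delta=\phi(t')-\phi(t)\neq0$. We call the $j=t'-t-1$ positions between them a \emph{slip} of size $\delta$ and length $j$. If $j<T$, the intervals $[t,t+T]$ and $[t',t'+T]$ share $T-j$ positions, so $\Delta_\delta$ has $T-j$ consecutive zeros. Thus, in all cases,
\begin{equation}\label{slip}
j\geq\omega(\delta)\geq2 .
\end{equation}
If $x$ has period $L$ and some position is good, then $\phi(t+L)=\phi(t)-L$. So the sizes of the slips in one period add up to $-L$ modulo $e$.

Choose $L\in\{\ell,\ell+1\}$ not divisible by $e$. In a sequence of period $L$, either there is a slip or all positions are bad. Hence $\beta\geq2/(\ell+1)$.

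It remains to prove $\beta\geq(T-1)/(2\ell+3T)$, for which we may now assume $T\geq4$. If $e<T$, then a non-zero $\Delta_\delta$ has period $e$, so $\omega(\delta)\geq T-e+1>T/2$. The same choice of $L$ then gives $\beta\geq T/(2\ell+2)$. So let $e=T$.

Put $J=\lfloor T/2\rfloor$. For $a\in\Z_T\setminus\{0\}$, choose $L_a\equiv-a$ with $\ell+J<L_a\leq\ell+J+T$. Call a sequence of period $L_a$ \emph{cheap} if it has at most $J$ bad positions per period. If a cheap sequence has two or more slips per period, then by (\ref{slip}) each size $\delta$ satisfies $\omega(\delta)+\omega_0\leq J$. Thus a cheap sequence is of one of two kinds:
\begin{itemize}
\item[(i)] Lemma~\ref{width} applies to the size of each slip;
\item[(ii)] there is one slip per period, of size $a$ and length $j\leq J$, and $2j\geq\omega(a)+\omega_0>J$.
\end{itemize}

\emph{Case 1: $\|\delta_0\|=1$.} Take $a=J$. In kind (i), a slip of length $j$ has size $k\delta_0$ with $|k|\leq j-1$. This gives $\|a\|\leq J-1$, which is false. In kind (ii), $\omega(J)\leq J$, so the two terms in
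$$\Delta_{2J}(i)=\Delta_J(i+J)+\Delta_J(i)$$
have disjoint supports. Then $\Delta_{2J}$ is non-zero at two points at distance $J$. This forces $T=2J+1$ and $\omega_0=\omega(-1)>J\geq\omega(J)$, contradicting minimality. So no sequence is cheap, and $\beta L_a\geq J+1$, which suffices.

\emph{Case 2: $\|\delta_0\|\geq2$.} In kind (i), a slip of length $j$ now has size $k\delta_0$ with $|k|\leq j/2$. So $a$ belongs to $\{k\delta_0:|k|\leq J/2\}$. The complement $S$ of this set in $\Z_T$ has at least $T-J-1$ elements.

Let $\beta_a$ be the probability that $0$ lies in a slip of size $a$ and length at most $J$, so that $\sum_a\beta_a\leq\beta$. The presence of such a slip at a given place depends on at most $\ell+J+1$ consecutive symbols. Hence $\beta_a$ is unchanged when $x$ is uniformly random of period $L_a$. For $a\in S$, count the bad positions in one period, counting twice those in such slips. By (ii), the count is always at least $J+1$. Thus $(\beta+\beta_a)L_a\geq J+1$. Averaging over $S$ gives
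$$\beta\,(\ell+3T/2)\geq(J+1)\frac{|S|}{|S|+1}.$$
The right side is at least $J$ for odd $T$, and at least $J-1/J$ for even $T$. Both are at least $(T-1)/2$.
\done

The next theorem shows that there is little room to improve Theorem~\ref{lower}.

\begin{theorem}\label{upper}
Fix integers $T\geq2$ and $0\leq m\leq T/2$, and put
$$\kappa=\frac2T\Big\lfloor\frac{T^2}4\Big\rfloor+\frac{2(T-1)}{T}\Big(1+2m+\frac{2(T+2)}{q^m(q-1)}\Big).$$
For all large $\ell$, there is a connected $\cF'\subseteq\Sigma^\ell$ such that $\cX(\cF',T)$ is reducible and $|\cF'|\leq(\kappa+o(1))q^\ell/\ell$. The $o(1)$ term tends to $0$ as $\ell\to\infty$, uniformly in $q$.
\end{theorem}

The construction reads a residue modulo $T$ from the position of the least short subword of a window, in a random order. This is the minimizer of \cite{SWA}, \cite{RH}. Simply forbidding the residue to change would create many dead ends, whereas every allowed word must occur in $\cY$. We therefore add rare exceptions, through which a change can be postponed until a marker takes over.

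\pf{Proof}
Put $n=\ell-T$, $k=\lceil4\log_2\ell\rceil$, $D=2k$ and $K=10D$. We take $\ell$ large; in particular, $k\geq2T$. All congruences are modulo $T$. For $x\in\Sigma^\Z$, the \emph{window} at time $t$ is $W_t=x_{[t,t+n)}$. Its first and last symbols are denoted by $L_t$ and $R_t$. A \emph{marker} is an occurrence of $1^k$.

Fix a linear order on $\Sigma^k$, to be chosen later. Let $\mu_t\in\Z_T$ be the residue of the position at which the least length-$k$ subword of $x_{[t+K,t+n-K)}$ starts, taking the leftmost in a tie. Given $t$, the window $W_t$ determines $\mu_{t'}$ for $|t'-t|\leq K$.

A \emph{jump} is a time $\tau$ at which $\alpha=\mu_{\tau-1}$ differs from $\alpha'=\mu_\tau$. Its size is $\delta=\alpha'-\alpha$. The gaps between the integers congruent to $\alpha$ or $\alpha'$ are alternately $\|\delta\|$ and $T-\|\delta\|$. Let $b<a$ be the first successive pair of these integers with $b\geq\tau$ and $a-b=T-\|\delta\|$. Then $a<\tau+2T$ and $a-m\geq b$.

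We declare certain times \emph{exceptional} for this jump. Let $Z_e$ be the condition that $R_{a+h}=0$ for all $-m\leq h<0$ and all odd $h$ with $0<h<e$.
\begin{itemize}
\item For even $e$ with $0\leq e<D$, the pair of times $a+e$, $a+e+1$ is exceptional if $Z_e$ holds and $R_{a+e}=L_{a+e+1}$.
\item The times in $[a+D,a+2D)$ are all exceptional if $Z_D$ holds and $R_{a+D}=0$.
\end{itemize}
Exceptional times in $(b-2D,b]$ are defined by the mirror image of these rules: replace each time $a+h$ by $b-h$, and interchange $L$ and $R$. No other time is exceptional. The condition for a time $t$ involves only symbols of $W_t$.

Define $s_t$ by the first of the following rules that applies.
\begin{enumerate}
\item If $W_t$ contains a marker, and the first one starts at position $i$, then $s_t=\one(t\equiv i)$.
\item If there is exactly one jump within distance $3D$ of $t$, then $s_t=\one(t\equiv\alpha)$ for $t\leq b$, and $s_t=\one(t\equiv\alpha')$ for $t>b$. However, $\alpha$ and $\alpha'$ are interchanged if $t$ is exceptional.
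\item Otherwise, $s_t=\one(t\equiv\mu_t)$.
\end{enumerate}
These rules use only $W_t$ and commute with $\sigma$. So $s_t=\chi(W_t)$ for some $\chi:\Sigma^n\to\{0,1\}$. Say that $x$ is \emph{in step} with $\rho\in\Z_T$ at time $t$ if $s_t=\one(t\equiv\rho)$.

The \emph{hub} is the sequence $(1^k0^c)^\infty$, where $1\leq c\leq T$ and $k+c\equiv0$. Let $S$ be the set of sequences that are in step with one residue at all times, and that agree with shifts of the hub far to the left and far to the right. Let $A^+$ be the set of their length-$\ell$ subwords. Every edge of $\Gamma_{A^+}$ lies on a path from the cycle of the hub back to that cycle, so $\Gamma_{A^+}$ is irreducible.

Call $x$ \emph{regular} if the following hold:
\begin{itemize}
\item[(R1)] $x_{[0,\ell)}$ does not contain $1^{k-1}$;
\item[(R2)] there is at most one jump in $(-K,K]$;
\item[(R3)] for such a jump, no time in $[0,T]\cup\{a+D,b-D\}$ is exceptional;
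\item[(R4)] for such a jump, $T<a-m$ or $b+m<0$.
\end{itemize}
The theorem follows from three claims.

\smallskip
\noindent\emph{Claim 1\/}: If $x$ is regular, then $x_{[0,\ell)}\in A^+$.

\noindent\emph{Claim 2\/}: For some order on $\Sigma^k$, a sequence of independent uniform symbols fails to be regular with probability at most $(\kappa+o(1))/\ell$.

\noindent\emph{Claim 3\/}: One can delete $T$ words from $A^+$ to get a set $A$ such that $\cF'=\Sigma^\ell\setminus A$ is connected and $\cX(\cF',T)$ is reducible.

\pf{Proof of Claim 1}
We change $x$ outside $[0,\ell)$ to obtain a member of $S$. Such changes do not affect $\mu_t$ for $|t|\leq K$. Suppose that $|t|\leq6D$ and $W_t$ has no marker. If $(-K,K]$ has no jump, then $s_t=\one(t\equiv\mu_0)$. If it has a jump $\tau$, then $s_t$ is given by the formula in rule 2, because rule 3 agrees with that formula when $|t-\tau|>3D$. Note that for $b<t<a$, being in step with $\alpha$ is the same as being in step with $\alpha'$.

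Put $\rho=\mu_0$ if there is no jump, $\rho=\alpha$ if $T<a-m$, and $\rho=\alpha'$ if $b+m<0$. Then $x$ is in step with $\rho$ at times $0,\ldots,T$. The symbols to the right of $[0,\ell)$ are the $R_t$ with $t>T$, and we now choose them.

If there is no jump, or if $a>4D$, put $t_1=T$. Otherwise, put $t_1=\max\{T,a+D\}$, and choose $R_t$ for $T<t\leq t_1$ as follows, with $e$ ranging over the even integers in $[0,D)$.
\begin{itemize}
\item If $t=b-e-1$, take $R_t\neq L_{t+1}$.
\item If $t=a+e$, take $R_t=L_{t+1}$ when $\rho=\alpha$, and $R_t\neq L_{t+1}$ when $\rho=\alpha'$.
\item If $t=a+D$, take $R_t=0$ when $\rho=\alpha$, and $R_t=1$ when $\rho=\alpha'$.
\item Otherwise, take $R_t=0$.
\end{itemize}
After time $t_1$, repeatedly append between $1$ and $T$ zeros and then a marker, so that each marker starts at a position congruent to $\rho$.

No two adjacent symbols chosen up to time $t_1$ are both non-zero. So, by (R1), the appended markers are the only ones in $[0,\infty)$. The first is complete by time $t_1+D\leq6D$. From then on every window contains a marker, and rule 1 keeps the sequence in step with $\rho$. We must check the times $t>T$ before the first marker is complete.

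If there is no jump, there is nothing to check. If $a>4D$, then $\rho=\alpha$ and $t\leq T+D\leq b-2D$, so the sequence is in step. Assume now that $a\leq4D$.

Let $\rho=\alpha$. No time in $(T,b]$ is exceptional. Indeed, a pair $b-e-1,b-e$ lying after $T$ is non-exceptional by our first choice. A pair containing $T$, and the times in $(b-2D,b-D]$, are non-exceptional by (R3), their conditions involving only unchanged symbols. Next, $a-m>T$ and $a-m\geq b$, so our choices make every time in $[a,a+2D)$ exceptional. Since $t<t_1+D=a+2D$, the sequence is in step with $\alpha$ at time $t$.

Let $\rho=\alpha'$. Then $t>b$, and we need $t$ to be non-exceptional. This follows from our choices if the pair or the interval $[a+D,a+2D)$ containing $t$ begins after $T$, and from (R3) otherwise.

The symbols to the left of $[0,\ell)$ are chosen by the mirror image of this procedure. That is, we reflect time by $t\mapsto T-t$ and exchange the roles of $L$ and $R$, of $a$ and $b$, and of $\alpha$ and $\alpha'$, again starting all markers at positions congruent to $\rho$. Conditions (R3) and (R4) and the formula for $s_t$ are symmetric under this exchange, so the same verification applies. No window meets both modified half-lines. Hence the resulting sequence is in $S$.

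\pf{Proof of Claim 2}
Choose the order uniformly at random as well. It suffices to bound the joint probability. Two length-$k$ subwords at distinct positions coincide with probability $q^{-k}\leq\ell^{-4}$, even if they overlap. So, outside an event of probability $O(\ell^{-2})$, (R1) holds and the length-$k$ subwords starting in $[-2K,\ell+2K]$ are distinct. For any such $x$, their relative order is uniform.

Each $\mu_t$ is selected from $M=n-2K-k+1$ candidate positions. The selected position changes at time $\tau$ iff the least of the $M+1$ candidates for times $\tau-1$ and $\tau$ is at one of the two ends. This has probability $2/(M+1)$, and the displacement is then uniform on $\{1,\ldots,M\}$. So, for each $\delta\neq0$, a jump of size $\delta$ occurs at a given time with probability
$$\pi_\delta=(2/T+o(1))/\ell .$$
Jumps at two given times in $(-K,K]$ require two of four specified end positions to beat at least $M-2K$ common candidates. This has probability $O(\ell^{-2})$. Hence (R2) fails with probability $O(K^2/\ell^2)=o(1/\ell)$.

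By stationarity, the expected number of jumps of size $\delta$ having a prescribed value of $b$ is also $\pi_\delta$. Condition (R4) fails only for $-m\leq b\leq\|\delta\|+m$, that is, for $\|\delta\|+1+2m$ values of $b$.

A jump at $\tau$, together with its $a$ and $b$, is determined by the order and by $x_{[\tau-1+K,\tau+n-K)}$. The symbols defining its exceptional times lie outside this interval. Given these data, the pair $a+e,a+e+1$ is therefore exceptional with probability $q^{-m-1-e/2}$. The sum of this over $e$ is at most $q^{-m}/(q-1)$. Each pair meets $[0,T]$ for $T+2$ values of $b$, and the same count holds for the mirror pairs. The times $a+D$ and $b-D$, and the intervals whose status they share, contribute only $O(Kq^{-k})$.

Altogether, the probability of failure is at most
$$\sum_{\delta\neq0}\pi_\delta\Big(\|\delta\|+1+2m+\frac{2(T+2)}{q^m(q-1)}\Big)+o(1/\ell).$$
Since $\sum_\delta\|\delta\|=\lfloor T^2/4\rfloor$, the claim follows.

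\pf{Proof of Claim 3}
For $i\in\Z_T$, choose $u_i,v_i$ with $u_i+v_i=\ell-k-2$, $|u_i-v_i|\leq2T$ and $u_i+1\equiv i$. For $\varepsilon,\eta\in\{0,1\}$, put
$$f_i^{\varepsilon\eta}=\varepsilon\,0^{u_i}1^k0^{v_i}\eta,\qquad f_i=f_i^{11}.$$
Finitely many such words can be inserted into the hub so that all markers start at multiples of $T$. To do so, flank each word by between $1$ and $T$ zeros on each side, and keep at least two markers between successive words. Every window then contains a marker, so the resulting sequence is in $S$ and is in step with $0$. An inserted $f_i^{\varepsilon\eta}$ starts at a position congruent to $-i$.

In this sequence, two runs of more than $T$ zeros separated by exactly $1^k$ must come from a single inserted word. Their total length exceeds $\ell-k-2$ unless $\varepsilon=\eta=1$. Hence $f_j$ occurs only where $f_j$ itself was inserted.

Let $A=A^+\setminus\{f_i:i\in\Z_T\}$. Inserting $f_i^{10}$ gives a path in $\Gamma_A$ from the initial state of $f_i$ to the cycle of the hub. Inserting $f_i^{01}$ gives a path from that cycle to the terminal state of $f_i$. Each deleted edge can thus be bypassed, so $\cF'$ is connected.

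Let $\cX=\cX(\cF',T)$. The sequence with only $f_0$ inserted has valid offset $1$, so $f_0\in\cB(\cX)$. The sequence with $f_1,\ldots,f_{T-1}$ inserted has valid offset $0$. Let $V\in\cB(\cX)$ be a subword of it containing all these insertions.

Suppose that some $x\in\cX$ contains both $V$ and $f_0$. Shift $x$ so that $V$ is in its original position. Then $0$ must be the valid offset of $x$, and $s_t=1$ for some $t\equiv0$ whose window lies in $V$. If the first or last length-$n$ subword of a word in $A$ has $\chi$-value $1$, then its $T+1$ successive $\chi$-values are $10^{T-1}1$. By induction in both directions, $s_t=\one(t\equiv0)$ for all $t$. But the prefix of $f_0$ has $\chi$-value $1$, so $f_0$ occurs at a multiple of $T$. This contradicts the validity of offset $0$. Hence $\cX$ is reducible.
\done

Let $N(q,\ell,T)$ be the least size of a connected $\cF'\subseteq\Sigma^\ell$ for which $\cX(\cF',T)$ is reducible, or $\infty$ if there is none.

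\begin{corollary}\label{threshold}
For fixed $T\geq2$, as $\ell\to\infty$,
$$\frac{T-1}2-o(1)\leq\frac{N(q,\ell,T)}{q^\ell/\ell}\leq\frac T2+4\log_qT+18+o(1).$$
Furthermore, as $\ell\to\infty$, uniformly in $q$,
$$\frac{2q^\ell}{\ell+1}\leq\min_TN(q,\ell,T)\leq\Big(2+\frac8{q-1}+o(1)\Big)\frac{q^\ell}\ell .$$
\end{corollary}

\pf{Proof}
The lower bounds come from Theorem~\ref{lower}. For the first upper bound, take $m=\lfloor\log_qT\rfloor\leq T/2$ in Theorem~\ref{upper}, and note that $q^m(q-1)>T/2$. For the second, take $T=2$ and $m=0$.
\done

\section{The Periods of an Irreducible PFT}\label{periods}
Three periods are attached in \cite{MK08} to a non-empty irreducible PFT $\cX$. The \emph{descriptive period} $T_{desc}$ is the least $T$ such that $\cX=\cX(\cF',T)$ for some $\ell$ and some $\cF'\subseteq\Sigma^\ell$, not necessarily connected. The \emph{graphical period} $T_{graph}$ is the minimum of $\per(\cG)$ over irreducible presentations $\cG$ of $\cX$. The \emph{sequential period} $T_{seq}$ is the least period of a periodic sequence in $\cX$.

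Manada and Kashyap \cite{MK09} proved that $T_{desc}$ divides $T_{graph}$ for every irreducible PFT. We use their theorem for the condition $d\mid p$ below.

\begin{theorem}\label{triples}
Let $d,p,s$ be positive integers. There is an irreducible PFT over $\Sigma$ with $(T_{desc},T_{graph},T_{seq})=(d,p,s)$ iff
$$d\mid p\quad\text{and}\quad p\mid\lcm(d,s).$$
In that case, there is such a PFT $\cX(\cF',d)$ whose forbidden words have length
$$\ell=d+19+12\lceil\log_2((d+2)(s+2p+1))\rceil,$$
and in which, apart from one orbit of least period $s$, all periods of periodic sequences are multiples of $p$.
\end{theorem}

For necessity we need the following standard fact, whose short proof we include.

\begin{lemma}\label{divides}
$T_{graph}$ divides $\per(\cH)$ for every irreducible presentation $\cH$ of $\cX$.
\end{lemma}

\pf{Proof}
The minimal deterministic presentation $\cG_0$ of $\cX$ is irreducible, and there is a word $u\in\cB(\cX)$ such that all paths in $\cG_0$ generating $u$ end at one state \cite[Section~3.3]{LM}. Take a cycle $\gamma$ in $\cH$ whose label begins with $u$. Let $\gamma'$ be any cycle at the same state, possibly empty, and let $w$ be the label of $\gamma\gamma'$. The word $wu\in\cB(\cX)$ begins and ends with $u$, so $\cG_0$ has a cycle of length $|w|$. Thus $\per(\cG_0)$ divides both $|\gamma|$ and $|\gamma|+|\gamma'|$, and hence divides $\per(\cH)$. In particular, $\per(\cG_0)=T_{graph}$.
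\done

For sufficiency we join paths of prescribed lengths, as is done for the period sets of SFT's in \cite{DP}. The labels must also be arranged so as to fix the descriptive period.

\pf{Proof of Theorem~\ref{triples}}
Let $\cX=\cX(\cF',d)$ be irreducible with periods $(d,p,s)$. Then $d\mid p$ by \cite{MK09}. Take a sequence in $\cX$ containing every word of $\cB(\cX)$ infinitely often to the right. A path in $\cG_\cX$ generating it eventually stays in one irreducible component $\cH$, which therefore presents $\cX$. Now take a path in $\cH$ generating a sequence of period $s$. Its state consists of the last $\ell$ symbols and a counter modulo $d$, so the path has period $\lcm(d,s)$. By Lemma~\ref{divides}, $p\mid\lcm(d,s)$.

Conversely, suppose that $d\mid p\mid\lcm(d,s)$. For $0\leq j<\gcd(d,s)$ and $i\in\Z$, put
$$\psi((j+is)\bmod d)=(j+is)\bmod p .$$
This defines a map $\psi:\Z_d\to\Z_p$, because a common multiple of $s$ and $d$ is a multiple of $p$. For all $j\in\Z_d$, we have $\psi(j+s)=\psi(j)+s$ and $\psi(j)\equiv j\pmod d$.

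Let $k=\lceil\log_2((d+2)(s+2p+1))\rceil$, $B=3k+4$ and $M=\max\{s,B\}$. We shall define words $v,c_0,\ldots,c_d$. Their lengths are fixed by $|v|=s$, $|c_d|=|c_0|+p$, and, for $0\leq j<d$,
$$M<|c_j|\leq M+p,\quad|c_j|\equiv\psi(j+1)-\psi(j)\pmod p.$$

Call $\langle i\rangle=01^{i-1}$ a \emph{block}. Choose two lengths in $\{1,2,3\}\setminus\{s\}$, and call the two blocks of these lengths \emph{short}. A \emph{tile} consists of $k$ short blocks, forming its \emph{name}, followed by one block of length at least $4$. Each of the $2^k$ names is available at each tile length in $[B,2B)$.

Build each of our words as a concatenation of tiles with lengths in $[B,2B)$, never using a name twice. There are enough names, since each word needs at most $s+2p+1$ tiles. The one exception is that if $s<B$, we put $v=\langle s\rangle$ and count it as an additional tile.

In a concatenation $x$ of tiles, a tile starts at $t$ iff $x_t=0$ and the preceding block is not short. This can be read from $x_{[t-3,t+1)}$. As all our tiles are distinct, a bi-infinite concatenation of $v,c_0,\ldots,c_d$ has a unique decomposition into these words.

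Let $\cG$ have states $o_j$, $j\in\Z_d$, joined by internally disjoint paths as follows. For each $j\in\Z_d$, a path labeled $v$ runs from $o_j$ to $o_{j+s}$. For $0\leq j\leq d$, a path labeled $c_j$ runs from $o_j$ to $o_{j+1}$. This graph is irreducible. By the properties of $\psi$, all its cycle lengths are multiples of $p$. Replacing $c_0$ by $c_d$ lengthens a cycle by $p$, so $\per(\cG)=p$. Let $\cX$ be the shift presented by $\cG$.

\smallskip
\noindent\emph{Claim 1\/}: $\cX=\cX(\cF',d)$ for some $\cF'\subseteq\Sigma^\ell$.

Let $Z$ be the set of concatenations of our words in which each $c_j$ starts only at positions congruent to $j$ modulo $d$. Since $|c_j|\equiv1\pmod d$, we have $\cX=\bigcup_r\sigma^rZ$.

Suppose that on each interval of length $4B+4$, the sequence $x$ agrees with some member of $Z$. The local rule above cuts $x$ into pieces shorter than $2B$. Any two successive pieces, with the symbols that determine their ends, fit in one such interval. So they are tiles that follow one another at the same position in a member of $Z$. Each tile identifies its word and its place in that word, and it follows that $x\in Z$.

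Now $\ell=4B+3+d$, so each such interval lies in some $[id,id+\ell)$. As $\sigma^dZ=Z$, the set $\cF'=\Sigma^\ell\setminus\{z_{[0,\ell)}:z\in Z\}$ proves the claim.

\smallskip
\noindent\emph{Claim 2\/}: $T_{seq}=s$ and $T_{graph}=p$.

Shifting a periodic $x\in\cX$ by a period preserves its decomposition. If only $v$ is used, then $x$ is a shift of $v^\infty$ and has least period $s$. Otherwise, each period is the distance between two copies of some $c_j$. It is then the length of a cycle at $o_j$, so it is a multiple of $p$, and it exceeds $s$. This gives $T_{seq}=s$ and the last assertion of the theorem.

Let $\cH$ be any irreducible presentation of $\cX$. Take a cycle $\gamma$ in $\cH$ whose label is not a subword of $v^\infty$. For every cycle $\gamma'$ at the same state, the previous paragraph shows that $p$ divides $|\gamma|$ and $|\gamma|+|\gamma'|$. Hence $p\mid\per(\cH)$, and $T_{graph}=\per(\cG)=p$.

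\smallskip
\noindent\emph{Claim 3\/}: $T_{desc}=d$.

Suppose that $\cX$ has a description with period $T<d$ and word length $\ell'$. Choose a bi-infinite path in $\cG$ that uses words $c_i$ infinitely often in both directions, and that visits each $o_j$ at a time $t_j$ immediately preceded and followed by $\ell'$ copies of $v$. Let $x$ be its label. Since $T<d$, we have $t_j\equiv t_{j'}\pmod T$ for some $j\neq j'$.

The sequences $x$ and $x'=\sigma^{t_{j'}-t_j}x$ have a common valid offset, and they agree on $[t_j,t_j+\ell')$. So the sequence $y$ that equals $x$ before $t_j$ and $x'$ from $t_j$ on is in $\cX$. Consider a path in $\cG$ generating $y$. By uniqueness of decomposition, the last $c_i$ before $t_j$ forces this path to be at $o_j$ at time $t_j$. The first $c_i$ after $t_j$ forces it to be at $o_{j'}$ at that time. This contradiction, with Claim~1, completes the proof.
\done

It is instructive to compare this with the binary PFT's $\cX_k$ of \cite{MK08}. They have $T_{desc}=2$ and forbidden words of length $k$. For $2^{j-1}<k\leq2^j$ with $j\geq1$, all their periods are multiples of $T_{seq}=2^j$, but they are reducible once $k\geq7$. Taking $(d,p,s)=(2,2^j,2^j)$ in Theorem~\ref{triples} gives the same periodic behaviour in an irreducible PFT, with forbidden words of length $O(j)$ instead of more than $2^{j-1}$. For fixed $d$, the logarithmic word length in Theorem~\ref{triples} is optimal up to a constant factor: the component $\cH$ in the first paragraph of the proof has at most $dq^\ell$ states, so $p,s\leq dq^\ell$.

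In summary, the possible triples of periods of an irreducible PFT are now completely known, as is the condition under which a connected forbidden set yields an irreducible PFT. For fixed $T\geq2$ and large $\ell$, Corollary~\ref{threshold} gives the order of $N(q,\ell,T)$, and it gives the coefficient of $q^\ell/\ell$ up to an additive $O(\log T)$. We have not determined the exact coefficient for fixed $q$ and $T$.

\end{document}
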